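# Dictionary Learning Using Two-Block Atomic Decomposition (TOAD)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-one atomic decomposition (ROAD) writes the training data as a sum of rank-one matrices of least total $\ell_{2,1}$ norm. Without the rank constraint the problem has trivial solutions. We ask whether the rank has to be one. For complete dictionaries it does not, and two large blocks give a better optimization problem than many blocks of rank one. With a preconditioner learned jointly with the blocks, every local minimizer of the expected two-block objective divides the true atoms into two groups. This holds for every invertible dictionary, every division of the rank, and every identifiable Gaussian scale mixture, however dense or dependent the supports are. Repeated bisection then gives the dictionary. We also prove a version without the preconditioner, and a version for polynomially many samples. With blocks of rank one, the same objectives have spurious local minimizers.

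## I. Introduction

Dictionary learning looks for atoms that represent a family of signals with few terms. Classical methods such as K-SVD [1] alternate between the dictionary and the coefficients. Cheng and Dai [2] proposed ROAD, whose only unknowns are rank-one matrices, one for each atom. They showed that replacing the rank constraint by a norm makes rescaled copies of the data optimal, and concluded that the rank-one constraint is necessary. Its price is a full data-sized matrix for every atom.

Existing guarantees for $\ell_1$ objectives over the whole dictionary concern particular minimizers. The true dictionary is a local minimizer under incoherence conditions [3], [4]. It is the only sharp local minimizer under the conditions of [5]. With a volume normalization it is the global minimizer [6]–[8]. None of these results excludes other local minimizers.

Spurious local minimizers have been excluded when one atom is sought on the sphere, for orthogonal or whitened dictionaries and independent Bernoulli–Gaussian coefficients [9], [10]. They have also been excluded for a fourth-order tensor objective with orthogonal components [11]. Convexity in the squared coordinates of a single vector is a known tool for such problems [12]–[14]. Our proof extends that idea to pairs of subspaces of any dimensions.

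This paper examines the range between rank one and no rank constraint, which the block variables of ROAD make visible. Its far end is a decomposition into two blocks whose ranks add up to that of the data. We call this two-block atomic decomposition (TOAD), and establish four results.

- With a learned preconditioner, every local minimizer of the expected TOAD objective splits the true atoms (Theorem 2). No whitening, incoherence, independence or bound on the sparsity is needed. The one nondegeneracy condition is necessary for the dictionary to be identifiable at all.
- The preconditioner can be omitted for orthogonal dictionaries and Bernoulli–Gaussian data in high dimension. With two blocks of half rank, every point that is minimal in an exponentially small neighborhood is a true split and a global minimizer (Theorem 3).
- Both statements fail for blocks of rank one, at every Bernoulli parameter (Proposition 1).
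- Theorem 2 has a finite-sample form, with a polynomial sample size that does not depend on the dictionary. For sufficiently sparse data the split is exact (Theorem 5).

To our knowledge, these are the first such guarantees in which both blocks may have rank greater than one.

Section II recalls ROAD and fixes the data model. Section III introduces TOAD and compares it with rank one. Section IV analyzes the expected objectives, Section V treats finite training sets, and Section VI concludes.

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{2,1}=\sum_n\|Z_{:,n}\|$. The $e_i$ are the coordinate vectors and $[M]=\{1,\dots,M\}$. For $B\subset[M]$, $P_B$ is the coordinate projection on $B$. The diagonal part of a matrix $A$ is $\operatorname{diag}A$, and $[A,A']=AA'-A'A$.

## II. Background

For data $Y\in\mathbb R^{M\times N}$, noise-free ROAD minimizes $\sum_k\|Z_k\|_{2,1}$ subject to $\sum_kZ_k=Y$ and $\operatorname{rank}Z_k\le1$. If the rank constraint is dropped, every choice $Z_k=a_kY$ with $a_k\ge0$ and $\sum_k a_k=1$ is optimal [2, Proposition 1].

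We assume $Y=DX$ with $D\in\mathbb R^{M\times M}$ invertible. The columns of $X$ are independent copies of a Gaussian scale mixture
$$x=(\xi_1g_1,\dots,\xi_Mg_M)^T,\qquad \Xi:=\operatorname{diag}(\xi_1^2,\dots,\xi_M^2).$$
Here $g$ is standard Gaussian and independent of $\xi$. The scales satisfy $\xi_i\ge0$ and $0<\mathbb E\xi_i<\infty$, and their joint law is otherwise arbitrary.

The model includes both coefficient distributions tested in [2]. One is a uniformly random support of size $S$. The other is $\mathrm{BG}(\theta)$, in which the $\xi_i$ are independent Bernoulli variables with mean $\theta\in(0,1)$. Dependent scales are studied in source separation in [15].

We call the model *identifiable* if there are no $i\ne j$ and $c>0$ with $\xi_i=c\xi_j$ almost surely. This is the familiar condition on variance profiles [16]. If it fails, rotating the pair $(cD_{:,i},D_{:,j})$ leaves the law of the data unchanged, so no method can determine those two atoms.

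Two standard facts will be used. Put $\nu(dt)=(2\pi)^{-1/2}t^{-3/2}dt$. Then $\sqrt s=\int_0^\infty(1-e^{-ts/2})\,\nu(dt)$, and Gaussian integration gives
$$\mathbb E\|Ax\|=\int_0^\infty \mathbb E\big[1-\det(I+tA\Xi A^T)^{-1/2}\big]\,\nu(dt).\tag{1}$$
For $x\sim\mathrm{BG}(\theta)$ and symmetric $A$, the Hanson–Wright inequality [17] states that, for an absolute constant $c>0$,
$$\mathbb P\big(|x^TAx-\theta\operatorname{tr}A|>s\big)\le2\exp\big(-c\min\{s^2/\|A\|_F^2,\ s/\|A\|\}\big).\tag{2}$$

## III. Dictionary Learning Via TOAD

Fix positive integers with $r_1+\dots+r_K=M$. The *plain* block problem is
$$\min_{Z_k}\ \frac1N\sum_k\|Z_k\|_{2,1}\quad\text{s.t.}\quad\sum_kZ_k=Y,\ \ \operatorname{rank}Z_k\le r_k.\tag{3}$$
The *preconditioned* problem also learns an invertible matrix $G$:
$$\min_{Z_k,\,G}\ \frac1N\sum_k\|Z_k\|_{2,1}-\log|\det G|\quad\text{s.t.}\quad\sum_kZ_k=GY,\ \ \operatorname{rank}Z_k\le r_k.\tag{4}$$
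ROAD for a complete dictionary is (3) with $K=M$. TOAD is the case $K=2$.

Suppose $Y$ has rank $M$. Then the rank bounds are attained, and the row spaces of the blocks add up to that of $X$. Hence $Z_k=A_kW_kX$, where $A_k$ has $r_k$ orthonormal columns and $W_k\in\mathbb R^{r_k\times M}$. Put $A=[A_1,\dots,A_K]$ and stack the $W_k$ into $W$, so that $GD=AW$. The objective of (4) equals $\mathcal L_N(W)-\log|\det A|+\log|\det D|$, where
$$\mathcal L_N(W)=\frac1N\sum_{n,k}\|W_kX_{:,n}\|-\log|\det W|,\qquad \mathcal L(W):=\mathbb E\,\mathcal L_N(W).$$

By Hadamard's inequality $|\det A|\le1$, with equality for orthogonal $A$. So a local minimizer of (4) gives a local minimizer of $\mathcal L_N$, and the converse holds when $A$ is orthogonal. We therefore work with $W$.

Let $J_k$ be the coordinate projection on the rows of block $k$. The recovered blocks are
$$G^{-1}Z_k=DQ_kX,\qquad Q_k:=W^{-1}J_kW.$$
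In (3) we have $G=I$, and the expected objective is $\sum_k\mathbb E\|DQ_kx\|$.

**Definition 1.** A feasible point is *atomic* if $Q_k=P_{B_k}$ for a partition $(B_k)$ of $[M]$. The $k$-th recovered block is then $\sum_{i\in B_k}D_{:,i}X_{i,:}$.

### A. Discussion: Why a Preconditioner

Problem (3) measures atoms in a fixed Euclidean norm. If $D$ is too coherent, the truth need not be a local minimizer of ROAD [4]. The variable $G$ removes this dependence, since $D$ does not appear in $\mathcal L$.

The determinant term is the volume normalization of [6]. The function $\mathcal L$ is also a negative log-likelihood of the kind used in independent subspace analysis [18]. Scheibler and Ono [19] showed that, for two subspaces, its quadratic majorizer can be minimized by a generalized eigendecomposition. This supplies a descent method, but does not identify the local minimizers of $\mathcal L$.

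### B. Discussion: Why Not Rank One

Spurious optima of rank-one likelihoods have been observed numerically [20]. For the present objectives they can be written down.

**Proposition 1.** *Let $x\sim\mathrm{BG}(\theta)$ and $K=M$. There is $m=m(\theta)$ such that, whenever $7^m$ divides $M$, $\mathcal L$ has a local minimizer that is not atomic. If $D$ is orthogonal, so does the expected objective of (3). Each is minimal in a Frobenius neighborhood whose radius depends only on $\theta$.*

*Proof.* Let $U_0$ be the orthogonal circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$. For $V$ supported on the support of $U_0$, let $\mathcal TV$ be the restriction of $U_0V^TU_0$ to that support. The map $\mathcal T$ is a self-adjoint contraction, and $\langle V,\mathcal TV\rangle=\operatorname{tr}[(VU_0^T)^2]$.

We first show that $-1$ is not an eigenvalue. If $\mathcal TV=-V$, equality of norms gives $U_0V^TU_0=-V$. Thus $VU_0^T$ and $U_0^TV$ are skew-symmetric. Write $V_{kj}=(U_0)_{kj}b_{kj}$, with indices modulo 7.

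For $d\in\{1,2,4\}$, rows $k$ and $k+d$ overlap exactly in columns $k+d$ and $k+2d$. These two columns overlap exactly in those two rows. Adding and subtracting the two corresponding skew-symmetry equations gives
$$b_{k,k+d}=b_{k+d,k+2d},\qquad b_{k,k+2d}=b_{k+d,k+d}.$$
Hence $b$ is constant on the support. Since $VU_0^T$ has zero diagonal, $V=0$.

So the spectrum of $\mathcal T$ lies in $[-\lambda,1]$ for some $0\le\lambda<1$, and the same holds for its tensor powers. Let $U$ be a direct sum of copies of $U_0^{\otimes m}$. Then $\operatorname{tr}[(VU^T)^2]\ge-\lambda\|V\|_F^2$ for every $V$ supported on the support of $U$.

Put $\varphi(w)=\mathbb E|w^Tx|=\sqrt{2/\pi}\,\mathbb E\|\Xi w\|$. With $w_k$ the rows of $W$, define
$$\mathcal F(W)=\sum_k\log\varphi(w_k)-\log|\det W|.$$
This function is invariant under row scaling. Near $U$ we may therefore write $W=U+V+V'$. Here $V$ lies on the support of $U$, each row of $V$ is orthogonal to the same row of $U$, and $V'$ lies off the support. The constants below depend only on $\theta$ and $m$.

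A row $u$ of $U$ has $\ell=4^m$ nonzero entries of equal magnitude. Let $s\sim\mathrm{Bin}(\ell,\theta)$ count the active ones. Expanding the norm conditionally on $s$ gives, for the corresponding row $v$ of $V$,
$$\log\varphi(u+v)=\log\varphi(u)+\tfrac12\gamma_\ell\|v\|^2+O(\|v\|^3),\qquad \gamma_\ell=\frac{\ell}{\ell-1}\,\frac{\mathbb E[(s-1)s^{-1/2}\mathbf 1_{s\ge1}]}{\mathbb E\sqrt s}.$$
Since $\gamma_\ell\to1$, we can choose $m$ with $\gamma_\ell>\lambda$. Also,
$$-\log|\det(U+V)|=\tfrac12\operatorname{tr}[(VU^T)^2]+O(\|V\|_F^3).$$

Adding a row $v'$ of $V'$ increases $\varphi$ by at least $\sqrt{2/\pi}\,(1-\theta)^\ell\theta\|v'\|$, as the event $s=0$ shows. Since $\langle U,V'\rangle=0$, adding $V'$ changes the log-determinant by $O(\|V'\|_F(\|V\|_F+\|V'\|_F))$. Near $U$ we obtain
$$\mathcal F(W)-\mathcal F(U)\ge c\,(\|V\|_F^2+\|V'\|_F).$$

Finally, $\mathcal L\ge M+\mathcal F$, with equality at $U/\varphi(u)$. The expected objective of (3) is $\sum_k\|W^{-1}e_k\|\varphi(w_k)$. By the AM–GM and Hadamard inequalities it is at least $Me^{\mathcal F/M}$, with equality at $U$. Both claims follow. ∎

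## IV. The Landscape of TOAD

From now on $K=2$.

### A. Local Minimizers of TOAD

**Theorem 2.** *Suppose the model is identifiable, and let $r_1+r_2=M$. Then $\mathcal L$ attains its minimum, and every local minimizer of $\mathcal L$ is atomic. If the law of $\xi$ is exchangeable, every local minimizer is global.*

An atomic block, written in any basis of its column space, again follows an identifiable model of Section II. We may therefore split it again. With balanced ranks, any choice of local minimizers produces the rank-one terms $D_{:,i}X_{i,:}$ after $\lceil\log_2M\rceil$ rounds. The blocks in each round have at most $2MN$ entries in total, against $M^2N$ for ROAD.

The second theorem changes nothing in ROAD except the number and rank of the blocks. For orthogonal $D$ and $r_1=r_2=r=M/2$, the expected form of (3) is
$$\min_Q\ f(Q):=\mathbb E\|Qx\|+\mathbb E\|(I-Q)x\|\quad\text{s.t.}\quad Q^2=Q,\ \operatorname{rank}Q=r.\tag{5}$$
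The projection $Q$ may be arbitrarily oblique.

**Theorem 3.** *Let $x\sim\mathrm{BG}(\theta)$. There are $c_0>0$ and $M_0$, depending only on $\theta$, such that for even $M\ge M_0$ the following are equivalent for a feasible $Q$:*

1. *$Q$ is atomic;*
2. *$Q$ is a global minimizer of (5);*
3. *$Q$ minimizes $f$ among the feasible points within Frobenius distance $e^{-c_0M}$.*

Both proofs use a curve on which the determinant is constant and the cost is concave. Fix an invertible $W$, a coordinate $i$ and a block $k$. Suppressing these indices when possible, define
$$a=\|W_ke_i\|,\quad u=W_ke_i/a,\quad p=(Q_k)_{ii},\quad v=W_k^Tu-ae_i,\quad R=(I-uu^T)W_k,$$
with $u=0$ if $a=0$. Then $W_k=R+u(ae_i+v)^T$, $Re_i=0$ and $v\perp e_i$. The two blocks satisfy $p_1+p_2=1$ and $|p_k|\le\|W^{-1}\|a_k$.

With $\tau_1=\tau$ and $\tau_2=-\tau$, the curve is
$$W_k(\tau)=R+u\Big(\sqrt{1+(1-p)\tau_k}\ ae_i+\sqrt{1-p\tau_k}\ v\Big)^T.\tag{6}$$
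We also put $\Sigma=W_k\Xi W_k^T$, $\Sigma'=R\Xi R^T$, $h=R\Xi v$, and
$$s(t)=v^T\Xi v-t\,h^T(I+t\Sigma')^{-1}h,\qquad m(t)=(1-p)a^2\xi_i^2-p\,s(t).$$

**Lemma 4.** *If $|\tau|\max_k|p_k|<1$, then $\det W(\tau)=\det W$, and*
$$2\mathcal L(W)-\mathcal L(W(\tau))-\mathcal L(W(-\tau))\ \ge\ \frac{3\tau^2}{4}\sum_{k=1}^2\int_0^\infty\mathbb E\,\frac{t^2m_k(t)^2}{\det(I+t\Sigma_k)^{5/2}}\ \nu(dt).\tag{7}$$

*Proof.* Denote the two square roots in (6) by $\alpha_k$ and $\beta_k$. Suppose first that $a_1,a_2>0$. Rotate the rows within each block so that $u_k$ is a coordinate vector. Only one row of each block then moves, and all other rows vanish in column $i$.

Expand the determinant in the two moving rows. The term that uses $e_i$ twice and the term that does not use it both vanish. Therefore
$$\frac{\det W(\tau)}{\det W}=p_1\alpha_1\beta_2+p_2\alpha_2\beta_1=p_1(1+p_2\tau)+p_2(1-p_1\tau)=1.$$
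The coefficients are $p_k$ because varying $\alpha_k$ alone multiplies the determinant by $1+(\alpha_k-1)p_k$.

If $a_2=0$, then $p_1=1$, $\alpha_1=1$ and $W_2$ is fixed. After rotating block 1, column $i$ has a single nonzero entry, so the determinant does not depend on $\beta_1$. The case $a_1=0$ is symmetric.

Taking a Schur complement along $u$ gives
$$\det\big(I+tW_k(\tau)\Xi W_k(\tau)^T\big)=\det(I+t\Sigma')\,\big[1+t(a^2\xi_i^2+s(t))+\tau_k\,t\,m(t)\big].$$
This is affine in $\tau$. Now use $\det(I+t\Sigma')\ge1$ and the inequality
$$(1+z)^{-1/2}+(1-z)^{-1/2}-2\ge\tfrac34z^2\qquad(|z|<1).$$
They give the inequality between the integrands in (7) for each $t$ and $\xi$, and (1) completes the proof. ∎

### B. Proof of Theorem 2

*1) Every nonzero column of a block is an eigenvector.* Define the residual $q=p\Sigma u-a^2\xi_i^2u$. Direct calculation gives
$$q=-m(0)u+ph,\qquad m'(t)=p\,\|(I+t\Sigma')^{-1}h\|^2.\tag{8}$$
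Let $W$ be a local minimizer. The left side of (7) is then nonpositive for small $\tau$. Hence, almost surely, $m$ vanishes for almost every $t$, and by continuity for every $t\ge0$. By (8), $q=0$ almost surely. This holds for both blocks and every coordinate.

*2) The columns of each block are orthogonal.* Fix a block, and let subscripts now denote coordinates. Since $\Sigma$ is symmetric,
$$p_j\langle q_i,u_j\rangle-p_i\langle q_j,u_i\rangle=\big(p_ia_j^2\xi_j^2-p_ja_i^2\xi_i^2\big)\langle u_i,u_j\rangle.\tag{9}$$
If $a_i>0$, then $p_i\ne0$, since otherwise $q_i=0$ would force $\xi_i=0$ almost surely. So for two distinct nonzero columns, identifiability shows that the bracket in (9) is not almost surely zero. Hence $\langle u_i,u_j\rangle=0$.

It follows that $W_k$ has at most $r_k$ nonzero columns. Each of the $r_1+r_2$ columns of $W$ is nonzero in some block, so it is nonzero in exactly one. Thus $J_kW=WP_{B_k}$ for a partition $(B_1,B_2)$, and $W$ is atomic.

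*3) Global minimizers.* The function $\mathbb E|b^Tx|$ is continuous and positive on the unit sphere. Hence $\mathcal L(W)\ge c\|W\|-\log|\det W|$ for some $c>0$. The sublevel sets are compact, and the minimum is attained.

At an atomic point with orthogonal columns of lengths $a_i$,
$$\mathcal L=\sum_k\mathbb E\Big(\sum_{i\in B_k}a_i^2x_i^2\Big)^{1/2}-\sum_i\log a_i.\tag{10}$$
This is strictly convex in $(a_i)$, so a local minimizer of $\mathcal L$ has the unique optimal lengths for its partition. For exchangeable $\xi$, the optimal value of (10) does not depend on the partition. It therefore equals $\min\mathcal L$. ∎

### C. Proof of Theorem 3

Constants in this proof depend only on $\theta$, and $M$ is sufficiently large.

*1) Global minimizers.* Since $r_1=r_2$, symmetry makes the optimal lengths in (10) equal to a common value $\lambda$. For any feasible $Q$, taking $G=\lambda I$ in (4) gives
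$$\lambda f(Q)-M\log\lambda\ \ge\ \min\mathcal L=\lambda f(P_B)-M\log\lambda\qquad(|B|=r).$$
By Theorem 2, equality forces $Q$ to be atomic. Statements 1 and 2 are thus equivalent, and they imply statement 3. It remains to derive statement 2 from statement 3.

*2) Bounded obliqueness.* Write a feasible point as $Q=P+V$, where $P$ is the orthogonal projection on its range and $V=PV(I-P)$. Put
$$H_1=Q^TQ,\qquad H_2=(I-Q)^T(I-Q).$$
Each $H_k$ has rank $r$, nonzero eigenvalues at least 1, and trace $r+\|V\|_F^2$.

The line $P+sV$ is feasible, and $f$ is convex on it. A local minimizer therefore satisfies $f(Q)\le f(P)\le2\sqrt{\theta r}$.

For $H\succeq0$ we have $\operatorname{Var}(x^THx)\le3\theta\|H\|_F^2$. The inequality $\sqrt z\ge1+\frac12(z-1)-\frac12(z-1)^2$ then gives
$$\mathbb E\sqrt{x^THx}\ \ge\ \sqrt{\theta\operatorname{tr}H}\,\Big(1-\frac{3\|H\|_F^2}{2\theta(\operatorname{tr}H)^2}\Big).$$
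Suppose $\|V\|_F^2\ge4/\theta$. Lower the nonzero eigenvalues of $H_k$, keeping them at least 1, until the trace is $r+4/\theta$. The bound becomes $\sqrt{\theta r}\,(1+\frac1{2\theta r}+O(r^{-2}))$ for each block, a contradiction. So every local minimizer has $\|V\|_F^2<4/\theta$.

*3) Smoothing.* At feasible points within distance 1 of a local minimizer, both $H_k$ lie in a convex set
$$\mathcal H=\{H:\ 0\preceq H\preceq CI,\ |\operatorname{tr}H-r|\le C\}.$$
Define
$$\psi(s)=\int_0^1(1-e^{-ts/2})\,\nu(dt)+\nu([1,\infty)),\qquad\phi(H)=\mathbb E\psi(x^THx),$$
and put $\tilde f(Q)=\phi(H_1)+\phi(H_2)$. We have $0\le\psi(s)-\sqrt s\le Ce^{-s/2}$. By (2), we can choose $c_0$ so that $|f-\tilde f|\le\delta^4$ at these points, where $\delta=e^{-c_0M}$.

Let $Q^*$ satisfy statement 3. Let $Q$ minimize $\tilde f(Q)+\delta\|Q-Q^*\|_F^2$ over the feasible points within distance $\delta$ of $Q^*$. Then $\|Q-Q^*\|_F\le\sqrt2\,\delta^{3/2}<\delta/2$, so $Q$ is interior to that ball. It follows that:

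- the gradient of $\tilde f$ along the feasible manifold has norm at most $\delta^2$ at $Q$;
- its second derivative is at least $-C\delta$ along feasible curves through $Q$ with bounded velocity and acceleration.

Write $Q=P+V$ as before, let $B$ index the $r$ largest diagonal entries of $P$, and put
$$\varrho=\|P-P_B\|_F+\|V\|_F\le C\sqrt M.$$
It suffices to prove $\varrho<\delta/2$. Then $P_B$ is within $\delta$ of $Q^*$, so $f(Q^*)\le f(P_B)$.

*4) Derivatives of $\phi$.* For symmetric $A$ put $|A|=\|A\|_F+|\operatorname{tr}A|$. By (2), $\|x^TAx\|_{L^4}\le C|A|$. For $H\in\mathcal H$, it also shows that $x^THx-\theta r$ has $L^4$ norm $O(\sqrt M)$, and that $x^THx<\theta r/2$ has exponentially small probability.

For $1\le j\le3$ we have $|\psi^{(j)}(s)|\asymp(1+s)^{1/2-j}$. By Hölder's inequality, the $j$-th derivative of $\phi$ on $\mathcal H$ therefore has norm $O(M^{1/2-j})$ with respect to $|\cdot|$. Moreover, with $\gamma=-\psi''(\theta r)\asymp M^{-3/2}$,
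$$\|\psi''(x^THx)+\gamma\|_{L^2}\le CM^{-2}.$$

Put $\Omega(H)=\nabla\phi(H)=\mathbb E[\psi'(x^THx)xx^T]$, $b=3\theta(1-\theta)$, and
$$\mathcal K(A)=\mathbb E[(x^TAx)xx^T]=\theta^2(\operatorname{tr}A)I+2\theta^2A+b\operatorname{diag}A.$$
Let $\mathcal E(H)$ be the traceless part of $\Omega(H)+\gamma\mathcal K(H)$. The last estimate shows that
$$\|\mathcal E(H)-\mathcal E(H')\|_F\le CM^{-2}|H-H'|\qquad(H,H'\in\mathcal H).$$

By sign and permutation symmetry, $\mathcal E(I/2)=0$ and $\mathcal E(P_B)=\beta(P_B-I/2)$, with the same $\beta$ for the complement of $B$. The Lipschitz bound gives $|\beta|\le CM^{-2}$. Also, $H_1$ and $H_2$ are within $C\varrho$ of $P_B$ and $I-P_B$ in the norm $|\cdot|$. Hence
$$\Omega(H_k)=\omega_kI-\alpha H_k-\gamma b\operatorname{diag}H_k+E_k,\qquad\|E_k\|_F\le CM^{-2}\varrho,\tag{11}$$
where $\alpha=2\theta^2\gamma-\beta$. In particular $\|\Omega(H_k)-\omega_kI\|\le CM^{-3/2}$. Taking traces shows that $\omega_k\asymp M^{-1/2}$.

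*5) The first-order condition.* The tangent vectors at $Q$ are the commutators $[A,Q]$. Thus
$$\big\|[\,Q\Omega(H_1)-(I-Q)\Omega(H_2),\ Q^T\,]\big\|_F\le C\delta^2.$$
Put $\Lambda=\operatorname{diag}P$, and note that $P\Lambda-(I-P)(I-\Lambda)=\Lambda+P-I$. Substitute (11), and replace $Q$ by $P$ in the terms with coefficient $\alpha$ or $\gamma$. This gives
$$\big\|(\omega_1+\omega_2)[Q,Q^T]-\gamma b[\Lambda,P]\big\|_F\le C\big(M^{-2}\varrho+M^{-3/2}\|V\|_F+\delta^2\big).$$
The first matrix is symmetric and the second is skew-symmetric, so the bound holds for each separately. Since $P[Q,Q^T](I-P)=-V$, we obtain
$$\|V\|_F\le C(M^{-3/2}\varrho+M^{1/2}\delta^2),\qquad\|[\Lambda,P]\|_F\le C(M^{-1/2}\varrho+M^{3/2}\delta^2).\tag{12}$$

*6) The second-order condition.* Conjugation by rotations preserves feasibility. The gradient of $\tilde f$ with respect to the skew-symmetric generator $\Theta$ is $\mathcal G(Q)=\sum_k[\Omega(H_k),H_k]$. The second derivative is
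$$\sum_k\Big(\phi''(H_k)[\dot H_k,\dot H_k]+\langle\Omega(H_k),\ddot H_k\rangle\Big),\qquad\dot H_k=[\Theta,H_k],\quad\ddot H_k=[\Theta,\dot H_k].$$
For a unit-speed plane rotation, $\dot H_k$ and $\ddot H_k$ are traceless and have bounded norm and rank. By step 4, replacing $Q$ with $P$ changes this second derivative by at most $CM^{-3/2}\|V\|_F$. It changes $\mathcal G$ by at most the same amount in Frobenius norm.

Put $z=\|V\|_F+M^{3/2}\delta$. At $P$ we thus have $\|\mathcal G(P)\|_F\le CM^{-3/2}z$, and all these second derivatives are at least $-CM^{-3/2}z$.

Let $p_i=P_{ii}$ and $\eta_i=p_i(1-p_i)$, and suppose $\eta_i>0$. Choose an orthogonal $W$ with $W_1^TW_1=P$. The curve (6) then rotates $P$ in the plane spanned by $Pe_i$ and $(I-P)e_i$. It moves $P_{ii}$ to $p=p_i+\eta_i\tau$.

For the first block, $m(t)=\eta_i\xi_i^2-p_is(t)$, and $s(t)$ is independent of $\xi_i$. Hence $\mathbb E\,m(t)^2\ge\eta_i^2\theta(1-\theta)$. Also $\det(I+t\Sigma)\le e$ for $t\le1/M$. The proof of Lemma 4 applies separately at each $t$, so along this curve
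$$\frac{d^2\tilde f}{dp^2}\le-c\int_0^{1/M}t^{1/2}dt\le-c'M^{-3/2}.$$

In terms of the rotation angle, $p=\cos^2\sigma$. Let $z_i=M^{3/2}|d\tilde f/d\sigma|$ at $P$. The chain rule and the lower bound on the second derivative give $\eta_i\le C(z+z_i\eta_i^{-1/2})$. Therefore
$$\eta_i\le C(z+z_i^{2/3}).$$

With $\mathcal G'=(I-P)\mathcal G(P)P$, we have $|d\tilde f/d\sigma|=2|\mathcal G'_{ii}|/\sqrt{\eta_i}$ and
$$|\mathcal G'_{ii}|\le\min\big\{\sqrt{1-p_i}\,\|\mathcal G'e_i\|,\ \sqrt{p_i}\,\|\mathcal G'^Te_i\|\big\}.$$
Hence $\sum_iz_i^2\le Cz^2$. Hölder's inequality now gives $\sum_i\eta_i\le C(Mz+(Mz)^{2/3})$.

Either $p_i\ge\frac12$ throughout $B$, or $p_i\le\frac12$ throughout its complement. In both cases
$$\|P-P_B\|_F^2=2\sum_{i\in B}(1-p_i)=2\sum_{i\notin B}p_i\le4\sum_i\eta_i.$$
By (12), $Mz\le C(M^{-1/2}\varrho+M^{5/2}\delta)\le C$. Combining these bounds gives $\varrho^3\le CMz$, and so $\varrho\le CM^{-1/4}$.

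*7) Exactness.* Put $E=P-P_B$. Since $P^2=P$, the diagonal blocks of $E$ agree up to sign with those of $E^2$. Thus $\|[P_B,E]\|_F\ge\|E\|_F-\|E\|_F^2$. As $[\Lambda,P]=[P_B,E]+[\operatorname{diag}E,E]$, we get
$$\|[\Lambda,P]\|_F\ge\|E\|_F-3\|E\|_F^2\ge\tfrac12\|E\|_F.$$
Now (12) yields $\varrho\le C(M^{-1/2}\varrho+M^{3/2}\delta^2)$. Hence $\varrho\le CM^{3/2}\delta^2<\delta/2$, as required. ∎

## V. Finite Training Sets

### A. Recovery From Polynomially Many Samples

Call $W$ an *$\epsilon$-local minimizer* if $\mathcal L_N(W)\le\mathcal L_N((I+A)W)$ whenever $\|A\|\le\epsilon$. We assume $0\le\xi_i\le1$, and quantify identifiability by
$$\mathbb E(\xi_i^2-c\,\xi_j^2)^2\ge\kappa>0\qquad\text{for all }i\ne j\text{ and }c\in\mathbb R.\tag{13}$$
For binary $\xi$, it suffices that each atom occurs without each other atom with probability at least $\kappa$.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $\epsilon,\beta\in(0,\frac12)$, assume (13), and let*
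$$N\ge(2M/(\kappa\epsilon))^{C}\log(2/\beta).$$
*With probability at least $1-\beta$, every $\epsilon$-local minimizer satisfies $\|Q_1-P_B\|\le\epsilon$ for some $B$. If in addition*
$$\mathbb E\big[\xi_j^2\,\mathbf 1\{\xi_B=0\}\big]\ge\kappa\qquad\text{whenever }|B|\in\{r_1,r_2\}\text{ and }j\notin B,\tag{14}$$
*then, with the same probability, every $\epsilon$-local minimizer is exactly atomic.*

For uniformly random supports of size $S\le M/4$ and balanced ranks, both conditions hold with $\kappa=4^{-S}S/M$. They persist in every later round of bisection. A union bound over all subsets of atoms costs only a factor $O(M)$ in $N$. So for $S=O(\log M)$, bisection by $\epsilon$-local minimizers recovers every atom exactly, up to scale, from polynomially many samples.

### B. Proof

Let $\mathsf P$ denote $(2M/\kappa)^{C'}$, where the absolute constant $C'$ may change from line to line. Put $\zeta=\epsilon(\kappa/2M)^{C_0}$ and $\eta=\epsilon^2\zeta^8$. The absolute constant $C_0$ is chosen last, sufficiently large.

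*1) Uniform deviations.* Consider a family of functions of $x$ indexed by a subset of a ball of radius $\mathsf P$ in dimension at most $M^2$. Suppose the functions and their Lipschitz constants in the index are bounded by $\mathsf P\|x\|$. Since $\|x\|\le\|g\|$, the sub-Gaussian Hoeffding inequality applies. A union bound over an $\eta/\mathsf P$-net makes all sample means $\eta$-accurate once $N\ge\mathsf P\eta^{-3}\log(2/\beta)$.

With probability at least $1-\beta$, this holds simultaneously for the following families, over all $B$, $k$ and unit vectors $b$:

- $\|x\|$, $|b^Tx|$ and $\mathbf 1\{x_B=0\}|b^Tx|$;
- $\|W_kx\|$, for $\|W\|\le\mathsf P$;
- the entries of $Tx_Bx_{B^c}^T/\|Tx_B\|$, for square $T$ with $\|T\|,\|T^{-1}\|\le\mathsf P$, read as zero if $x_B=0$.

The last family has mean zero by sign symmetry. We work on this event.

*2) Local minimizers are well conditioned.* Condition (13) implies $\mathbb E\xi_i^2\ge\kappa$. Hence $\mathbb E|b^Tx|\ge\sqrt{2/\pi}\,\mathbb E\,b^T\Xi b\ge\sqrt{2/\pi}\,\kappa$, and the sample mean is at least $\kappa/2$.

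Optimality under scaling of $W$ gives $\frac1N\sum_{n,k}\|W_kX_{:,n}\|=M$. Therefore $\|W\|\le2M/\kappa$. Optimality under $W\mapsto(I+sbb^T)W$, as $s\downarrow0$, gives
$$1\le\sqrt2\,\|W^Tb\|\,\frac1N\sum_n\|X_{:,n}\|.$$
Therefore $\|W^{-1}\|\le3\sqrt M$.

*3) Approximate splitting.* For $\tau=\epsilon/\mathsf P$, the points $W(\pm\tau)$ lie in the neighborhood on which $W$ is minimal. So the left side of (7) is at most $4\eta$. Put $t_0=\kappa^2/(4M^3)$. For $t\le t_0$ we have $\det(I+t\Sigma)\le e$, and (7) gives
$$\mathbb E\int_{t_0/2}^{t_0}m(t)^2\,dt\le\mathsf P\zeta^8.$$

By (8), $m$ is monotone, and $\frac14|p|\|h\|^2\le|m'|\le|p|\|h\|^2$ on $[0,t_0]$. It follows that
$$\int_{t_0/2}^{t_0}m^2\,dt\ge c\,t_0^3p^2\|h\|^4,\qquad m(0)^2\le2m(t)^2+2t_0^2p^2\|h\|^4\quad(t\le t_0).$$
Hence $\mathbb E\,m(0)^2+\mathbb E\,p^2\|h\|^4\le\mathsf P\zeta^8$. By (8) and the Cauchy–Schwarz inequality, $\mathbb E\|q\|^2\le\mathsf P\zeta^4$. Taking $L^2$ norms in (9) and using (13), we find in each block
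$$|p_i|\,a_j^2\,|\langle u_i,u_j\rangle|\le\mathsf P\zeta^2\qquad(i\ne j).$$

Assign each coordinate to a block in which $p_i\ge\frac12$, and call the resulting sets $B_1,B_2$. For $i\in B_k$ and $j\ne i$,
$$a_i\ge1/(6\sqrt M),\qquad|\langle u_i,W_ke_j\rangle|\le\mathsf P\zeta.$$
The Gram matrix of $(u_i)_{i\in B_k}$ is thus within $\frac12$ of the identity. So $|B_k|\le r_k$, and equality holds in both blocks. These vectors form a well-conditioned basis of $\mathbb R^{r_k}$, so $\|W_ke_j\|\le\mathsf P\zeta$ for $j\notin B_k$.

Write $W=W^0+V$, where $V_k$ consists of the columns of $W_k$ outside $B_k$. Then $\|V\|\le\mathsf P\zeta$, and
$$Q_1-P_{B_1}=W^{-1}(J_1V-VP_{B_1}).$$
This proves the first claim.

*4) Exact splitting.* We have $\|W^0\|,\|(W^0)^{-1}\|\le\mathsf P$. Let $n_k=W_k^0x/\|W_k^0x\|$, with $n_k=0$ if $x_{B_k}=0$. By convexity,
$$\|W_kx\|\ge\|W_k^0x\|+\langle n_k,V_kx\rangle+\mathbf 1\{x_{B_k}=0\}\|V_kx\|.$$
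By step 1, the sample mean of the middle term is at least $-\mathsf P\eta\|V_k\|$. By (14) and the calculation in step 2, the sample mean of the last term is at least $\frac\kappa2\|V_k\|$.

The matrix $(W^0)^{-1}V$ has zero diagonal, so the two log-determinants differ by at most $\mathsf P\|V\|^2$. Altogether,
$$\mathcal L_N(W)-\mathcal L_N(W^0)\ge\big(\tfrac\kappa2-\mathsf P\eta-\mathsf P\zeta\big)\big(\|V_1\|+\|V_2\|\big).$$
The first factor on the right is positive. The left side is nonpositive because $\|W^0W^{-1}-I\|\le\epsilon$. Hence $V=0$. ∎

## VI. Conclusion

For complete dictionaries, ROAD needs a rank constraint but does not need rank one. Two blocks of complementary ranks already select groups of true atoms, and they avoid the spurious local minimizers of the rank-one formulation. The reason is the curve (6), which preserves volume and makes every conditional Gaussian determinant affine.

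The results have limits. Theorems 3 and 5 do not exclude local minimizers whose neighborhoods are smaller than the stated radii. The sample bound is not optimized, we prove no convergence rate for a particular solver, and we report no numerical tests. The cases of three blocks and of overcomplete dictionaries remain open.
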